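# The Price of Uneven Group Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When groups have different sizes, the best weights for group Lasso depend on how many groups of each size are active. We determine what it costs not to know these numbers. For every partition we give one norm, with no free weights, that needs at most $2+o(1)$ times as many Gaussian measurements as the best convex penalty designed with that knowledge. No convex penalty achieves a smaller constant, and the same constant governs denoising risk. In contrast, group Lasso with any fixed weights can lose a factor close to the logarithm of the number of groups.

## 1 Introduction

Consider the linear model
$$
y=X\bar\beta+\epsilon ,
$$
where $X$ is an $n\times p$ matrix. The variables are split into disjoint groups $G_1,\ldots,G_m$ of sizes $k_j=|G_j|$. For a set $S$ of groups we write $G_S=\bigcup_{j\in S}G_j$, and the target $\bar\beta$ is supported on some unknown $G_S$.

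By a *penalty* we mean any convex function $f:\mathbb R^p\to\mathbb R$. The usual choice is the group Lasso penalty
$$
f_w(\beta)=\sum_{j=1}^m w_j\|\beta_{G_j}\|_2 .
$$
With equal group sizes it is natural to use equal weights. Otherwise one must decide how groups of different sizes compete.

Huang and Zhang [9] showed that group Lasso improves on Lasso for strongly group-sparse signals, but they listed uneven group sizes among its drawbacks. They argued from their upper bound and from simulations that signals in small groups suffer, and that reweighting is no remedy.

We ask how much of this difficulty is unavoidable. *How many more samples does a penalty chosen from the partition alone need, compared with the best penalty chosen by someone who knows how many groups of each size are active?* The answer is twice as many.

## 2 Group Profiles

Let $m_t$ be the number of groups of size $t$. We call these groups the *class* $t$. Throughout, $S$ is nonempty, $\xi\sim N(0,I_p)$, and $\chi_t$ is the length of a standard Gaussian vector in $\mathbb R^t$. The letters $c$ and $C$ denote positive absolute constants.

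**Definition 2.1.** The *profile* of $S$ is the sequence $g_t=|\{j\in S:k_j=t\}|$. We write $\Sigma(S)$ for the set of vectors supported on $G_{S'}$ for some $S'$ with the same profile as $S$.

The profile refines the pair $(g,k)$ of [9], since $g=\sum_tg_t$ and $k=\sum_ttg_t$. Define
$$
D(S,w)=\sum_{j\in S}(k_j+w_j^2)+\sum_{j\notin S}\mathbb E(\chi_{k_j}-w_j)_+^2 .
$$
Its infimum over weights that depend only on group size is
$$
N(S)=\sum_tN_t,\qquad N_t=\inf_{w\ge0}\Big[g_t(t+w^2)+(m_t-g_t)\,\mathbb E(\chi_t-w)_+^2\Big]. \tag{1}
$$
We will show that $N(S)$ is, to first order, the best sample size that any penalty can guarantee on $\Sigma(S)$. The following norm competes with this benchmark for all profiles at once.

**Definition 2.2.** Let $\mu_{t,1}\ge\cdots\ge\mu_{t,m_t}$ be the expected order statistics of $m_t$ independent copies of $\chi_t$. Let $|\beta|_{t,1}\ge\cdots\ge|\beta|_{t,m_t}$ be the sorted values of $\|\beta_{G_j}\|_2$ in class $t$. The *size-sorted norm* is
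$$
\Omega(\beta)=\sum_t\sum_{i=1}^{m_t}\mu_{t,i}\,|\beta|_{t,i}.
$$

Thus a group is ranked only against groups of its own size. Within each class, $\Omega$ is a group SLOPE norm [4, 5], so its proximal map is computed by sorting and isotonic regression.

## 3 Related Work

For uneven groups, the bounds of [9] and of Lounici et al. [10] scale with $k+g\ln m$. The measurement bound of Rao, Recht and Nowak [14] is stated in terms of the largest group size. The survey [2] describes the choice of weights as important and without a single answer.

Sharp Gaussian thresholds were computed by Stojnic [15] for equal groups, and by Amelunxen et al. [1] for general penalties. Optimizing one weight per class, as in (1), is known from work on prior support information [7, 13]. There the fraction of active variables or groups in each class is given.

Sorted penalties with Gaussian quantile weights are due to Bogdan et al. [4]. They adapt to unknown sparsity, with a sharp constant in the sparse limit [16] and at the optimal rate under more general designs [3]. Group SLOPE [5] uses $\chi$ quantiles and ranks all groups in one list. It is asymptotically minimax for orthogonal groups of a common size when $g/m\to0$. Our norm is a simple variant of it.

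Celentano and Montanari [6] obtained asymptotic lower bounds for convex penalties under a prior. Traonmilin, Gribonval and Vaiter [18] studied optimal penalties by reducing to atomic norms, and the first step in our proof of Theorem 5.2 is of the same kind.

The contribution here is the exact price of adaptation. The upper bound holds for every partition and every profile, sparse or dense, and the lower bounds hold for all convex penalties, with no symmetry assumed. We know of no earlier result of this kind. The main ingredient is an inequality that compares conditioning a $\chi$ variable with clipping it (Lemma C.1).

## 4 Assumptions

We use two standard models. The first measures sample size.

**Assumption 4.1 (Gaussian design).** The entries of $X$ are independent $N(0,1)$ variables, independent of $\epsilon$.

We say that $f$ *recovers* $\beta$ if $\beta$ is the unique minimizer of $f(b)$ subject to $Xb=X\beta$. Define
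$$
\mathcal N_f(\beta)=\{z:\langle z,b-\beta\rangle\le0\text{ whenever }f(b)\le f(\beta)\},\qquad
\delta_f(\beta)=\mathbb E\,\mathrm{dist}^2(\xi,\mathcal N_f(\beta)).
$$
The number $\delta=\delta_f(\beta)$ is the sample size at which recovery begins. Precisely, by [1, Theorem 7.1], recovery succeeds if $n\ge\delta+x$ and fails if $n\le\delta-x$, each with probability at least $1-4\exp(-x^2/(8(\delta+x)))$.

The second model measures robustness to noise.

**Assumption 4.2 (Orthogonal design).** $X^\top X=nI$ and $\epsilon\sim N(0,\sigma^2I)$.

In units where $\sigma^2/n=1$, penalized least squares has risk
$$
R_f(\beta)=\mathbb E\|\mathrm{prox}_f(\beta+\xi)-\beta\|_2^2,\qquad \mathrm{prox}_f(v)=\arg\min_b\big[\tfrac12\|b-v\|_2^2+f(b)\big].
$$
For every $\lambda>0$ we have the standard bound [1, 12]
$$
\max\{\delta_f(\beta),\,R_{\lambda f}(\beta)\}\le\mathbb E\,\mathrm{dist}^2(\xi,\lambda\,\partial f(\beta)). \tag{2}
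$$
Indeed, $\lambda\partial f(\beta)\subset\mathcal N_f(\beta)$, and the 1-Lipschitz map $\mathrm{prox}_{\lambda f}$ sends $\beta+\lambda\partial f(\beta)$ to $\beta$.

The benchmark has a simple order of magnitude.

**Proposition 4.1.** If $g_t\ge1$, then
$$
c\,g_t\big(t+\ln(m_t/g_t)\big)\le N_t\le5g_t\big(t+\ln(m_t/g_t)\big).
$$
If $g_t=0$, then $N_t=0$.

Each active group therefore pays only for competitors of its own size. The next fact explains why we do not use Lasso as the benchmark.

**Proposition 4.2.** Let $w_j=\sqrt{k_j}$ and $\mathrm{supp}(\beta)=G_S$. Under Assumption 4.1, for every $n$, $f_w$ recovers $\beta$ with at least the probability that $\|\cdot\|_1$ does. If the magnitudes $|\beta_i|$ are constant within each group, then for every matrix $X$, recovery by $\|\cdot\|_1$ implies recovery by $f_w$.

The uneven-size experiments of [9] use these weights and $\pm1$ signals, with noise and cross-validation. The disadvantage relative to Lasso reported there for small active groups therefore has no counterpart in exact recovery.

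## 5 Main Results

The central result is the following bound for the size-sorted norm.

**Theorem 5.1.** For every partition, every $S$, every $\beta\in\Sigma(S)$ and every $\eta\in(0,1]$,
$$
\Big[\mathbb E\,\mathrm{dist}^2\big(\xi,(1+\eta)\,\partial\Omega(\beta)\big)\Big]^{1/2}\le(1+\eta)\sqrt{2N(S)}+12/\eta^2 . \tag{3}
$$
Moreover, for each $\gamma>0$ there is $\rho_0>0$, depending only on $\gamma$, such that $2N(S)$ may be replaced by $(1+\gamma)N(S)$ whenever $g_t\le\rho_0m_t$ for all $t$.

The additive term does not depend on $p$, on the largest group size, or on the number of different sizes. The next theorem identifies $N(S)$ as the best that can be done with a known profile.

**Theorem 5.2.** Fix $S$ and write $N=N(S)$.

(a) There are weights, depending on the profile, with $\delta_{f_w}\le N+1$ and $R_{f_w}\le N+1$ on $\Sigma(S)$.

(b) For every penalty $f$, both $\sup_{\Sigma(S)}\delta_f$ and $\sup_{\Sigma(S)}R_f$ are at least $N-C\sqrt{N\ln(2N)}$.

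The factor 2 in Theorem 5.1 cannot be reduced, even if the group sizes are prescribed and far apart.

**Theorem 5.3.** Let $\gamma\in(0,1)$.

(a) There is an integer $h=h(\gamma)$ with the following property. For any $h$ distinct sizes and any $N_0$, there is a partition with these sizes such that every penalty $f$ satisfies
$$
\sup_{\Sigma(S)}\delta_f\ge(2-\gamma)N(S)\quad\text{for some }S\text{ with }N(S)\ge N_0 .
$$

(b) For any $N_0$ there is a partition on which the same conclusion holds with $|S|=1$, and also holds with $R_f$ in place of $\delta_f$.

Fixed weights do not achieve any constant. This gives a precise form to the assertion in [9] that reweighting fails.

**Theorem 5.4.** Fix $h\ge2$ distinct sizes. There are partitions with these sizes and arbitrarily large $m$ such that every choice of positive weights $w_1,\ldots,w_m$ satisfies
$$
\sup_{\Sigma(S)}\delta_{f_w}\ge c'(\ln m)^{1-1/h}N(S)\quad\text{for some }S.
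$$
Here $c'>0$ depends only on the sizes.

Sizes 1 and 2 already force a loss of order $\sqrt{\ln m}$. The theorem concerns weights fixed up to a common factor. It does not cover weights whose ratios are retuned with $n$ or with the data.

We state two consequences of Theorem 5.1. The first follows from (2) with $\eta=N(S)^{-1/6}$.

**Corollary 5.1 (Compressive sensing).** For all $\beta\in\Sigma(S)$,
$$
\delta_\Omega(\beta)\le2N(S)+C\,N(S)^{5/6}.
$$

For the second we use [17, Theorem 1], which states the following. Under Assumption 4.1, suppose $d^2\ge\mathbb E\,\mathrm{dist}^2(\xi,\partial f(\bar\beta))$ and $0<x<\sqrt{n-1}-d$. Then with probability at least $1-5e^{-x^2/32}$, a minimizer $\hat\beta$ of $\|y-Xb\|_2+f(b)$ satisfies
$$
\|\hat\beta-\bar\beta\|_2\le\frac{2\|\epsilon\|_2}{\sqrt n}\cdot\frac{d+x}{\sqrt{n-1}-d-x}. \tag{4}
$$

**Corollary 5.2 (Noise).** Let $\bar\beta\in\Sigma(S)$, let $f=(1+\eta)\Omega$, and let $d$ be the right side of (3). Under Assumption 4.2, $R_f(\bar\beta)\le d^2$. Under Assumption 4.1, the bound (4) holds.

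The estimator in (4) uses neither the profile nor the noise level.

## 6 Examples

### 6.1 Even group size

With a single class, the infimum in (1) is over a common scale, which does not affect exact recovery. Unweighted group Lasso therefore has $\delta_f\le N(S)$ for all $S$ at once. By Theorem 5.2(b) it is optimal to first order among all penalties. The price in sample size is then 1, so the factor 2 is caused by unevenness.

### 6.2 Uneven group size

If $t\to\infty$ with $m_t$ and $g_t$ fixed, then $\chi_t/\sqrt t\to1$ in $L^2$ and
$$
N_t\sim g_tt\,(2-g_t/m_t).
$$
The cost of this class in our analysis of $\Omega$ (the quantity $M$ of Lemma C.2) is asymptotic to $2g_tt$. The ratio rises from 1 to 2 as the class fills up. A user who knows that a class is full leaves it unpenalized. A user who does not must penalize it enough to suppress its noise when it is empty.

Next, take $2g$ groups of size two, half of them active, together with any number of inactive groups of other sizes. Proposition 4.1 gives $N(S)<14g$, so $\Omega$ needs $O(g)$ measurements. The quantity $k+g\ln m$ is unbounded in this example. So is the largest group size, which enters the eigenvalue condition of [9].

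## 7 Conclusion

We have determined the cost of uneven group sizes for convex methods:

- With a known profile, suitably weighted group Lasso is optimal to first order.
- With an unknown profile, fixed weights can lose a nearly logarithmic factor.
- Sorting within size classes loses at most a factor of two, and this constant is optimal.

These results are for Gaussian and orthogonal designs. They do not address sparsity inside the active groups or overlapping groups.

## A Proof of Proposition 4.1

A 1-Lipschitz function $H$ of a standard Gaussian vector has variance at most 1, and $\Pr(H-\mathbb EH>x)\le e^{-x^2/2}$. Integrating the tail gives
$$
\mathbb E(H-\mathbb EH-x)_+^2\le2e^{-x^2/2}\qquad(x\ge0). \tag{5}
$$
Taking $w=\sqrt t+\sqrt{2\ln(m_t/g_t)}$ in (1) yields $N_t\le g_t(3t+4\ln(m_t/g_t)+2)$. This proves the upper bound.

In the other direction,
$$
\mathbb E(\chi_t-w)_+^2\ge\Pr(\chi_1\ge w+1)\ge ce^{-w^2}. \tag{6}
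$$
Always $N_t\ge g_tt$, which suffices if $m_t\le2g_t$. Otherwise, either $w^2\ge\frac12\ln(m_t/g_t)$, or the last term in (1) is at least $\frac c2g_t\sqrt{m_t/g_t}$. Both cases give the lower bound. For $g_t=0$, let $w\to\infty$. ∎

## B Proof of Proposition 4.2

By Cauchy–Schwarz, $f_w(b)\ge\|b\|_1$, with equality when magnitudes are constant within groups. This proves the second statement.

For general $\beta$, let $\beta'$ have the same signs and group norms as $\beta$, and constant magnitudes within groups. Recovery by $\|\cdot\|_1$ depends only on the signs, so it is the same event for $\beta$ and $\beta'$. Rotations within groups carry $\beta$ to $\beta'$ and preserve both $f_w$ and the law of $X$. Hence $f_w$ recovers $\beta$ and $\beta'$ with equal probability. Now apply the second statement to $\beta'$. ∎

## C Technical Lemmas

Let $V\sim\chi_t$ have distribution function $F$. For $\rho\in(0,1)$, define $\psi_\rho$ by
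$$
F(\psi_\rho(x))=(1-\rho)F(x).
$$
Then $\psi_\rho(V)$ has the law of $V$ conditioned to avoid its top $\rho$ fraction. The first lemma is the source of the constant 2.

**Lemma C.1.** For all integers $t\ge1$, all $\rho\in(0,1)$ and all $w\ge0$,
$$
\mathbb E\big[V(V-\psi_\rho(V))\big]\le\frac{\rho}{1-\rho}\,w^2+\mathbb E(V-w)_+^2 .
$$

**Proof.** Put $q=1-\rho$, $r=\rho/q$, $\psi=\psi_\rho$ and $Y=\psi(V)$. The right side is smallest at the unique $w>0$ with
$$
rw=\mathbb E(V-w)_+ , \tag{7}
$$
where it equals $\mathbb E[V(V-w)_+]$. For this $w$ we must show
$$
\mathbb E[VY]\ge\mathbb E[V\min(V,w)]. \tag{8}
$$

*Case $t\ge2$.* The variable $Z=V^2$ has a log-concave density, so $\Pr(Z>x)$ is log-concave. Define $z$ by $\Pr(Z>z)=\rho$, and put $L=\ln(1/\rho)$ and $\theta=z/L$. Then $\Pr(Z>x)\ge e^{-x/\theta}$ on $[0,z]$, and the reverse inequality holds beyond $z$. Let
$$
d=\int_z^\infty\big(e^{-x/\theta}-\Pr(Z>x)\big)\,dx\ge0 .
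$$
Integration gives
$$
\mathbb E(Z-z)_+=\theta\rho-d,\qquad \mathbb E(Z-x)_+\ge\theta e^{-x/\theta}-d\quad(0\le x\le z).
$$
In particular $\mathbb EZ\ge\theta-d$. Hence $\kappa=\mathbb E[Z\mid Z>z]-\mathbb EZ$ satisfies $0<\kappa\le z-d/r$. Since $\sinh(L/2)\ge L/2$, we have $e^{-L/2}\ge L/(e^L-1)=rL$. Therefore
$$
\mathbb E(Z-\kappa/2)_+\ge\theta e^{-L/2}-d\ge rz-d\ge r\kappa. \tag{9}
$$

Note that $\mathbb EZ-\mathbb EY^2=r\kappa$. Choose $a>0$ with $\mathbb E\min(V,a)^2=\mathbb EY^2$, that is, $\mathbb E(Z-a^2)_+=r\kappa$. By (9), $a^2\ge\kappa/2$. Thus
$$
\mathbb E(V-a)_+\le\frac{\mathbb E(Z-a^2)_+}{2a}\le ra,
$$
and (7) shows that $a\ge w$.

The variable $\ln V$ has a log-concave density, so $\ell(s)=\ln F(e^s)$ is concave. As $\psi(x)<x$,
$$
\frac{d\ln\psi(x)}{d\ln x}=\frac{\ell'(\ln x)}{\ell'(\ln\psi(x))}\le1 .
$$
Hence $\psi(x)/x$ is nonincreasing, and $u(x)=x/(\psi(x)+\min(x,a))$ is nondecreasing.

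The function $v(x)=\psi(x)^2-\min(x,a)^2$ has $\mathbb Ev(V)=0$. It changes sign once, from negative to positive, at the point $x_0$ with $\psi(x_0)=a$. Consequently
$$
\mathbb E\big[V(Y-\min(V,a))\big]=\mathbb E\big[(u(V)-u(x_0))\,v(V)\big]\ge0 .
$$
Since $a\ge w$, this proves (8).

*Case $t=1$.* Let $\varphi=F'$ and $J=\varphi\circ F^{-1}$. Integration by parts gives
$$
\mathbb E[V\min(V,w)]=F(w),\qquad \mathbb E[VY]=\mathbb E\psi'(V)=q\int_0^1\frac{J(x)}{J(qx)}\,dx .
$$
We have $J(x)=\int_x^1F^{-1}(u)\,du$, so $J(x)/(1-x^2)$ is the average of $F^{-1}(u)/(2u)$ over $[x,1]$ with weight $2u$. Because $F^{-1}$ is convex and vanishes at 0, this average is nondecreasing in $x$. With $s=1/q$ and $L=\operatorname{artanh}q$, we obtain
$$
\mathbb E[VY]\ge q\int_0^1\frac{1-x^2}{1-q^2x^2}\,dx=s-(s^2-1)L .
$$
Equation (7) reads $s=F(w)+A$, where $A=\varphi(w)/w$. It therefore suffices to prove
$$
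\Delta(s):=A-(s^2-1)L\ge0\qquad(s>1).
$$

As $s\to1$, both terms tend to 0. As $s\to\infty$, we have $w\to0$ and $\Delta=[s-(s^2-1)L]-F(w)\to0$. From $ds/dw=-A/w$ we compute
$$
\Delta'=w^2+2-2sL,\qquad \tfrac12\Delta''=-\frac{w^2}{A}-L+\frac{s}{s^2-1}.
$$
Suppose $\Delta$ has a negative minimum. There $w^2=2(sL-1)$, $A<(s^2-1)L$ and $\Delta''\ge0$. Together these give $sL+(s^2-1)L^2<2$. Substituting $s=\coth L$ and $x=2L$, this becomes
$$
\tfrac x4\sinh x+\tfrac{x^2}4-\cosh x+1<0 .
$$
But the left side equals $\sum_{j\ge3}\frac{j-2}{2\,(2j)!}x^{2j}$, which is positive. This contradiction proves (8). ∎

The next lemma transfers this inequality to order statistics without loss. We fix a class $t$ and write $m,g,\mu_i$ for $m_t,g_t,\mu_{t,i}$.

**Lemma C.2.** Let $\mu'_1\ge\cdots\ge\mu'_{m-g}$ be the expected order statistics of $m-g$ independent copies of $\chi_t$, and put
$$
M=gt+\sum_{i\le g}\mu_i^2+\sum_{i\le m-g}(\mu_i'-\mu_{g+i})^2 .
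$$
Then $M\le2N_t$. For each $\gamma>0$ there is $\rho_0>0$, independent of $t$ and $m$, such that $M\le(1+\gamma)N_t$ when $g\le\rho_0m$.

**Proof.** If $g=0$, then $M=0$. If $g=m$, then $M\le2mt=2N_t$. Assume $0<g<m$.

Let $V_{(1)}\ge\cdots\ge V_{(m)}$ be an ordered sample, and put $U=1-F(V_{(g)})$. Then $U\sim\mathrm{Beta}(g,m-g+1)$, so
$$
\mathbb E\frac U{1-U}=\frac g{m-g}=:r .
$$
Given $U$, the lowest $m-g$ values have the law of the image under $\psi_U$ of an independent ordered sample of size $m-g$. Let $V$ be independent of $U$, and put $Y=\psi_U(V)$. Jensen's inequality gives
$$
\sum_{i\le g}\mu_i^2\le mt-(m-g)\mathbb EY^2,\qquad \sum_i(\mu_i'-\mu_{g+i})^2\le(m-g)\mathbb E(V-Y)^2 . \tag{10}
$$
Add these and apply Lemma C.1 conditionally on $U$. For every $w\ge0$,
$$
M\le2gt+2(m-g)\mathbb E[V(V-Y)]\le2\big[gt+gw^2+(m-g)\mathbb E(V-w)_+^2\big].
$$
This is the first claim.

For the second, let $w$ attain $N_t$, so that $rw=\mathbb E(V-w)_+$. Since $V$ stochastically dominates $\chi_1$, we have $w\to\infty$ as $r\to0$, uniformly in $t$. Also $\sqrt{t-1}\le\mathbb EV\le(1+r)w=:w'$.

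For $x\ge\sqrt{t-1}$, the density of $V-x$ given $V>x$ is the $\chi_1$ density times a nonincreasing function. Hence $\mathbb E(V-x)_+\le\Pr(V>x)$. Integrating over $x\ge w'$ gives $\mathbb E(V-w')_+^2\le2\mathbb E(V-w')_+\le2rw$. Therefore
$$
\Big(\sum_{i\le g}\mu_i^2\Big)^{1/2}\le\sqrt g\,w'+\sqrt{2mrw}=\sqrt g\,\big(w'+\sqrt{2w'}\big).
$$

The $\chi_t$ density has the form $e^{-\phi}$ with $\phi''\ge1$. For such a law, Talagrand's inequality [11] bounds the squared quadratic transport distance by twice the relative entropy. Thus
$$
\mathbb E(V-\psi_\rho(V))^2\le2\ln\frac1{1-\rho}\le\frac{2\rho}{1-\rho},
$$
and the second sum in (10) is at most $2g$. We conclude that $M\le g[t+(w'+\sqrt{2w'})^2+2]$. Since $N_t\ge g(t+w^2)$, the claim follows. ∎

The third lemma controls the fluctuations of the order statistics, with an error that is summable over all sizes.

**Lemma C.3.** Let $\Omega'$ be the size-sorted norm of any partition, let $B'$ be its dual unit ball, and let $\lambda=1+\eta>1$. Then
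$$
\mathbb E\,\mathrm{dist}^2(\xi,\lambda B')\le128/\eta^4 .
$$

**Proof.** Let $T_{t,l}=\sum_{i\le l}|\xi|_{t,i}$. Given $v$ with $\|v\|_2\le1$, put $a_{t,l}=|v|_{t,l}-|v|_{t,l+1}\ge0$, where $|v|_{t,m_t+1}=0$. Then $\sum_{t,l}l\,a_{t,l}^2\le1$. By rearrangement, summation by parts and Cauchy–Schwarz,
$$
\langle\xi,v\rangle-\lambda\Omega'(v)\le\sum_{t,l}a_{t,l}(T_{t,l}-\lambda\mathbb ET_{t,l})\le\Big[\sum_{t,l}\frac{(T_{t,l}-\lambda\mathbb ET_{t,l})_+^2}{l}\Big]^{1/2}.
$$
The supremum of the left side over $v$ is $\mathrm{dist}(\xi,\lambda B')$.

The function $T_{t,l}/\sqrt l$ is 1-Lipschitz, with mean at least $\sqrt l\,\mathbb E\chi_t\ge\sqrt{lt/2}$. By (5), the expected squared distance is at most
$$
2\sum_{t,l\ge1}e^{-\eta^2lt/4}\le2\Big(\sum_{l\ge1}e^{-\eta^2l/8}\Big)^2\le128/\eta^4 .\qquad∎
$$

The last lemma is used for the lower bounds. It is a version of a comparison of Foygel and Mackey [8], with a short direct proof.

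**Lemma C.4.** Let $u$ be a unit vector supported on $G_S$, and let $w_j\in[0,\infty]$ satisfy $\sum_{j\in S}w_j^2\le1$. Let $\mathcal C$ consist of all $z$ such that, for some $\tau\ge0$,
$$
z_{G_S}=\tau u_{G_S},\qquad\|z_{G_j}\|_2\le\tau w_j\quad\text{for all }j\notin S\text{ with }w_j<\infty .
$$
If $1\le D_0\le\inf_{\tau>0}D(S,\tau w)$, then $\mathbb E\,\mathrm{dist}^2(\xi,\mathcal C)\ge D_0-C\sqrt{D_0\ln(2D_0)}$.

**Proof.** Let $\xi^\perp$ be the part of $\xi_{G_S}$ orthogonal to $u$, and define $\Phi\ge0$ by
$$
\Phi(\tau)^2=\|\xi^\perp\|_2^2+\tau^2+\sum_{j\notin S,\ w_j<\infty}(\|\xi_{G_j}\|_2-\tau w_j)_+^2 .
$$
Then $\mathrm{dist}(\xi,\mathcal C)\ge\inf_\tau\Phi(\tau)-|\langle\xi,u\rangle|$.

For $\tau>0$, $\Phi(\tau)$ is 1-Lipschitz in $\xi$ and $\mathbb E\Phi(\tau)^2\ge D_0-1$. Hence $\mathbb E\Phi(\tau)\ge\sqrt{D_0}-\sqrt2$. Moreover $\Phi(\tau)\ge\tau$ and $\Phi(\tau)\ge\Phi(\lfloor\tau\rfloor+1)-1$. It is therefore enough to control $\Phi$ at the integers in $[1,\sqrt{D_0}+1]$. Gaussian concentration and a union bound give
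$$
\mathbb E\inf_\tau\Phi(\tau)\ge\sqrt{D_0}-C\sqrt{\ln(2D_0)}.
$$
Jensen's inequality finishes the proof. ∎

## D Proof of Theorem 5.1

We may assume that $\beta$ is supported on $G_S$. In each class, rank the groups of $S$ by $\|\beta_{G_j}\|_2$. If group $j$ has size $t$ and rank $i$, put
$$
a_{G_j}=\mu_{t,i}\,\beta_{G_j}/\|\beta_{G_j}\|_2,
$$
using an arbitrary unit direction if $\beta_{G_j}=0$.

On the groups outside $S$, consider two norms that sort within classes. The norm $\Omega'$ uses the weights $\mu'_{t,i}$ of Lemma C.2. The norm $\Omega''$ uses the remaining weights $\mu''_{t,i}=\mu_{t,g_t+i}$. Let $B'$ and $B''$ be their dual unit balls.

The value $\Omega(b)$ is the maximum over all assignments of weights to groups within classes. Hence
$$
\Omega(b)\ge\langle a,b_{G_S}\rangle+\Omega''(b_{G_S^c}),
$$
with equality at $b=\beta$. It follows that $\{a\}\times B''\subset\partial\Omega(\beta)$.

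Also $|\Omega'(v)-\Omega''(v)|\le\|\mu'-\mu''\|_2\|v\|_2$, so $B'$ and $B''$ are within Hausdorff distance $\|\mu'-\mu''\|_2$. With $\lambda=1+\eta$, we obtain
$$
\mathrm{dist}(\xi,\lambda\partial\Omega(\beta))\le\Big[\|\xi_{G_S}-\lambda a\|_2^2+\lambda^2\|\mu'-\mu''\|_2^2\Big]^{1/2}+\mathrm{dist}(\xi_{G_S^c},\lambda B').
$$
The expectation of the bracket is at most $\lambda^2$ times the sum of the quantities $M$ over all classes. Take $L^2$ norms and apply Lemmas C.2 and C.3. Both statements follow, since $\sqrt{128}<12$. ∎

## E Proof of Theorem 5.2

**Part (a).** Let $\beta$ be supported on $G_S$. Then $\partial f_w(\beta)$ contains the product of fixed vectors of length $w_j$ for $j\in S$ and balls of radius $w_j$ for $j\notin S$. The expected squared distance from $\xi$ to this set is $D(S,w)$. Apply (1) and (2).

**Part (b).** Let $\Sigma_1$ be the compact set of unit vectors in $\Sigma(S)$. For $u\in\Sigma_1$, put
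$$
\mathcal C_u=\{z:\langle z,u'-u\rangle\le0\text{ for all }u'\in\Sigma_1\}.
$$
We first show that
$$
\mathbb E\,\mathrm{dist}^2(\xi,\mathcal C_u)\ge N-C\sqrt{N\ln(2N)}. \tag{11}
$$
Assume that $u$ is supported on $G_S$. If $z\in\mathcal C_u$, then $\tau=\langle z,u\rangle$ is the largest value of $\|z_{G_{S'}}\|_2$ over sets $S'$ with the given profile. Equality in Cauchy–Schwarz forces $z_{G_S}=\tau u_{G_S}$.

Give every group of size $t$ the weight $\min\{\|u_{G_j}\|_2:j\in S,\ k_j=t\}$, or $\infty$ if $g_t=0$. Exchanging a group in $S$ for a group $i\notin S$ of the same size shows that $\|z_{G_i}\|_2\le\tau w_i$. The weights depend only on size, so $D(S,\tau w)\ge N$ for all $\tau>0$. Lemma C.4 gives (11).

*Sample size.* Let $u$ maximize $f$ over $\Sigma_1$. Then $\mathcal N_f(u)\subset\mathcal C_u$, so (11) bounds $\delta_f(u)$ from below.

*Risk.* Assume that $R=\sup_{\Sigma(S)}R_f$ is finite. The Moreau envelope $e$ of $f$ is convex, and its gradient $\nabla e(v)=v-\mathrm{prox}_f(v)$ is 1-Lipschitz. We have
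$$
R_f(\beta)=\mathbb E\|\xi-\nabla e(\beta+\xi)\|_2^2 .
$$
Hence $\|\nabla e\|_2\le K:=\sqrt R+2\sqrt p$ on $\Sigma(S)$. It follows that $|e(\beta+\xi)-e(\beta)|\le K\|\xi\|_2+\|\xi\|_2^2/2$ for $\beta\in\Sigma(S)$.

For $l=1,2,\ldots$, let $lu_l$ maximize $e$ over $l\Sigma_1$, and pass to a subsequence with $u_l\to u$. For every $u'\in\Sigma_1$, convexity gives
$$
l\,\langle\nabla e(lu_l+\xi),u'-u_l\rangle\le e(lu'+\xi)-e(lu_l+\xi)\le2K\|\xi\|_2+\|\xi\|_2^2 .
$$
For fixed $\xi$, the sequence $\nabla e(lu_l+\xi)$ is bounded, and this inequality puts all its limit points in $\mathcal C_u$. Fatou's lemma yields $R\ge\mathbb E\,\mathrm{dist}^2(\xi,\mathcal C_u)$. Now use (11). ∎

## F Proof of Theorem 5.3

**Part (a).** Given $f$, let $\mathcal K=\{b:f(b)\le f(0)+1\}$. This set contains 0 in its interior, so its polar $B$ is compact. For a set $I$ of coordinates, put $a_I=\max_{z\in B}\|z_I\|_2$.

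We claim that if $I$ and $I'$ are disjoint and $a_I>0$, then some $\beta$ supported on $I$ satisfies
$$
\sqrt{\delta_f(\beta)}\ge\Big[|I|-1+|I'|\frac{a_I^2}{a_I^2+a_{I'}^2}\Big]^{1/2}-1. \tag{12}
$$
Let $z^*$ attain $a_I$, and take $\beta_I=z_I^*/a_I^2$. Then $\max_{z\in B}\langle z,\beta\rangle=1$, so $\beta$ lies on the boundary of $\mathcal K$. Thus $\mathcal N_f(\beta)$ consists of the vectors $\tau z$ with $\tau\ge0$, $z\in B$ and $\langle z,\beta\rangle=1$. Every such $z$ has $z_I=z_I^*$ and $\|z_{I'}\|_2\le a_{I'}$.

Removing the component of $\xi$ along $\beta$ changes the $L^2$ norm of the distance by at most 1. Now (12) follows from the identity
$$
\min_{\tau\ge0}\big[\tau^2a_I^2+(x-\tau a_{I'})_+^2\big]=\frac{x^2a_I^2}{a_I^2+a_{I'}^2}
$$
with $x=\|\xi_{I'}\|_2$.

We next choose the partition. Put
$$
K=\lceil4/\gamma\rceil,\qquad Q=\lfloor(1+\gamma/4)^{h-1}\rfloor,\qquad L=QK^{h-1},
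$$
and take $h$ so large that $Q\ge40(1+\ln L)$. Let $P_0\ge N_0$ be a large common multiple of the prescribed sizes. Let the $i$-th class occupy a set $I_i$ of $P_i=QK^{i-1}P_0$ coordinates. Write $\alpha_i=a_{I_i}^2/P_i$.

Suppose the conclusion fails for $f$. If $S$ is the whole $i$-th class, then $N(S)=P_i$. For $i<h$ with $\alpha_i>0$, apply (12) to $I_i$ and $I_{i+1}$. When $P_0$ is large in terms of $\gamma$, this gives
$$
\frac{\alpha_i}{\alpha_i/K+\alpha_{i+1}}\le1-\gamma/2 .
$$
Therefore $\alpha_{i+1}\ge(1+\gamma/4)\alpha_i$, which also holds if $\alpha_i=0$. Hence $\alpha_h\ge Q\alpha_1$.

Moreover $\alpha_h>0$. Otherwise all $\alpha_i$ vanish, so $\mathcal K=\mathbb R^p$ and $f$ is constant. Then $\delta_f=p\ge2P_1$, contrary to our supposition.

Split $I_h$ into $L$ unions of groups, each with $P_0$ coordinates. One of them, $I=G_S$, has
$$
a_I^2\ge\alpha_hP_0\ge\alpha_1P_1=a_{I_1}^2 .
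$$
Applying (12) to $I$ and $I_1$ gives $\beta\in\Sigma(S)$ with $\delta_f(\beta)\ge QP_0/4$. But Proposition 4.1 gives
$$
N_0\le N(S)\le5P_0(1+\ln L)\le QP_0/8 .
$$
This is a contradiction.

**Part (b).** Take one group of each size $t,t+1,\ldots,t+m-1$, where $t\ge2$. Then $N(\{j\})=k_j\in[t,t+m)$.

Apply Theorem 5.2(b) to an auxiliary partition, whose groups are the first $t$ coordinates of each $G_j$ and the remaining coordinates as singletons. Use the profile with one active group of size $t$. By Jensen's inequality, its benchmark is at least
$$
t+\min_w\big[w^2+(m-1)(\mathbb E\chi_t-w)_+^2\big]\ge t+\frac{m-1}{m}(t-1).
$$
Every signal with this profile lies in a single original group. Choose $m$ large and then $t$ large. ∎

## G Proof of Theorem 5.4

Let the $i$-th class have $M^i$ groups, where $M$ is large, and let $\omega_i$ be a median of its weights. Constants in this proof may depend on the sizes.

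For $i<h$, let $S_i$ be the whole $i$-th class. Then $N(S_i)\le CM^i$, and by (6),
$$
D(S_i,\tau w)\ge\tfrac12M^i\tau^2\omega_i^2+cM^{i+1}e^{-\tau^2\omega_{i+1}^2}.
$$
Let $S_h$ be one group of the last class with weight at least $\omega_h$. Then $N(S_h)\le C\ln M$, and
$$
D(S_h,\tau w)\ge\tau^2\omega_h^2+cMe^{-\tau^2\omega_1^2}.
$$

In each bound, distinguish whether the exponential is at least $M^{-1/2}$. We obtain
$$
\frac{\inf_\tau D(S_i,\tau w)}{N(S_i)}\ge c\min\Big\{x_i,\frac{\sqrt M}{\ln M}\Big\},
$$
where $x_i=(\omega_i/\omega_{i+1})^2\ln M$ for $i<h$, and $x_h=(\omega_h/\omega_1)^2$. The product of the $x_i$ is $(\ln M)^{h-1}$, so some $x_i$ is at least $(\ln M)^{1-1/h}$.

For this $i$, scale the weights so that $\sum_{j\in S_i}w_j^2=1$. Take $\beta$ whose active groups are exactly $S_i$. Then $\mathcal N_{f_w}(\beta)$ is the cone of Lemma C.4, with $u_{G_j}=w_j\beta_{G_j}/\|\beta_{G_j}\|_2$. For large $M$, that lemma gives
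$$
\delta_{f_w}(\beta)\ge\tfrac12\inf_\tau D(S_i,\tau w).
$$
Since $\ln m\le(h+1)\ln M$, the theorem follows. ∎
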